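# Joint Inference of Dense Graphs from Matrix Polynomials with Linearly Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph signal is stationary when its covariance is a polynomial of the matrix representing the graph. Methods that infer graphs from such signals do not know the polynomial, and they compensate by looking for sparse graphs. Inferring related graphs jointly helps in experiments, but the size of the gain has remained unknown. We show that the gain can be almost a factor of $N$, the number of nodes, and that the relation between the graphs can replace sparsity. In our model, one graph is deterministic and restricted only through its spectrum, a second is obtained by changing its edges at random, and each has its own unknown polynomial. A convex program recovers both graphs up to an affine normalization and a low-rank component. In the dense regime its error vanishes as soon as the number of signals satisfies $n/N\to\infty$. For Gaussian weights this condition is also necessary, whereas any separate method needs $N^{2-o(1)}$ signals if the polynomial is not monotone, even when the polynomial is known. For dense unweighted graphs, all but a vanishing fraction of the edges are recovered up to complementation. This includes graphs that cannot be identified separately from any number of signals.

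## I. Introduction

Network topology inference seeks the edges of a graph from signals measured at its nodes. One of the least restrictive models for this task is *graph stationarity* [2], [3]. It postulates that the covariance of the signals is an unknown polynomial of the graph shift operator (GSO), the symmetric matrix that represents the graph. The covariance then shares eigenvectors with the GSO but does not reveal its eigenvalues. The usual remedy is to select a sparse matrix that nearly commutes with the sample covariance. This presupposes a sparse graph, and in practice it requires many more signals than the graphical lasso [5].

Networks often come in related families, such as successive states of an evolving system. Navarro, Wang, Marques, Uhler, and Segarra [1] proposed to infer such graphs jointly, by adding a penalty on their differences to the sparse formulation. Their experiments show that joint inference outperforms separate inference when the graphs are similar. Their theory does not compare the two, which leaves open the question behind the method: *how many signals does joint inference need, and how many does it save?* A pooling argument would suggest that two graphs save a factor of two at most.

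We answer this question when one graph is a random modification of the other, an independent-edge version of the rewiring model in [1]. The saving can be polynomial in $N$. It arises because the *differences* between the graphs carry information about the missing eigenvalues.

More precisely, a random change of the edges rotates the eigenvectors by amounts that depend on the eigenvalues. After averaging, the reciprocals of the squared overlaps between the two eigenbases are squared distances in the complex plane. We estimate these distances by a log-determinant program and read off both graphs by multidimensional scaling. The main difficulty is that individual eigenvectors cannot be resolved when $n$ is comparable to $N$. Moreover, a non-monotone polynomial mixes eigenvectors from distant parts of the spectrum. We therefore work with all matrices that nearly commute with each covariance, and prove that the two families are correlated only through functions of the true graphs.

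**Related work.** Identifiability and sparse recovery of a single graph from its eigenvectors are studied in [2]–[4]. The finite-sample bound in [1, Thm. 2] is proportional to $\epsilon_n/\sigma_{\min}(\mathbf M)$, in the notation of that paper. Feasibility of the true GSOs forces $\sigma_{\min}(\mathbf M)\le\epsilon_n/\|\mathbf s^*_{\mathcal L}\|_2$, so that bound does not tend to zero. The guarantees in [6] concern the distance to near-optimal solutions of the noiseless program, and those in [5] concern convergence of an algorithm. Joint formulations have been extended to hidden nodes [7] and graphon models [8]. Statistical error bounds for joint inference are available for precision-matrix and Laplacian models [9], [10], where the link between graph and signals is specified. We know of no earlier sharp sample-size threshold for dense graphs under an unknown polynomial, nor of a polynomial separation between joint and separate inference in this model.

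The overlap formula that we invert goes back to Biane [11] and to Allez and Bouchaud [12]. The two-resolvent approximation and the centering of observables in our proof come from work on eigenstate thermalization [13], [14]. Those results concern a fixed observable, whereas we need a bound that holds simultaneously on a space of almost quadratic dimension. Double centering is taken from classical scaling [15]. The use of Grothendieck's inequality to analyze a semidefinite estimator follows Guédon and Vershynin [16].

**Contributions.**

i) We give a convex formulation of joint inference that uses neither sparsity nor knowledge of the filters, and prove that it recovers both graphs (Theorem 1).

ii) We prove a finite-sample guarantee under which $n/N\to\infty$ suffices in the dense regime (Theorem 2).

iii) For Gaussian weights, we prove that this condition is necessary and that separate inference can require $N^{2-o(1)}$ signals (Theorem 3).

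iv) We deduce almost exact recovery of dense unweighted graphs (Corollary 1).

**Paper outline.** Section II states the model. Section III presents the estimator and analyzes it with exact covariances. Section IV treats sample covariances and lower bounds, and Section V treats unweighted graphs. Section VI lists open questions. Three claims are proved in the appendix.

**Notation.** We write $\tau$ for the trace divided by the dimension, $\|X\|$ for the spectral norm, and $\|X\|_\tau=\tau(X^*X)^{1/2}$. For real symmetric matrices, $\langle X,Y\rangle=\tau(XY)$ and $X^\circ=X-\tau(X)I$. The set $\mathcal B$ consists of the real symmetric $N\times N$ matrices with $\|X\|\le1$. Also, $|X|^2=X^*X$, $J$ is the all-one matrix, and $N\ge3$. Positive constants $C,c$ may change between lines. Unless stated otherwise, they depend only on the parameters $R,L,\Lambda$ introduced below.

### A. Fundamentals of eigenvector overlaps

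Let $A$ be real symmetric. For $z\in\mathbb C\setminus\mathbb R$, the equation
$$
m(z)=\tau(M_z),\qquad M_z=(A-\omega(z))^{-1},\qquad \omega(z)=z+m(z) \tag{1}
$$
has a unique solution with $\operatorname{Im}m(z)\operatorname{Im}z>0$, and $m$ is the Stieltjes transform of a probability measure [17]. Taking imaginary parts gives
$$
\kappa_z:=\|M_z\|_\tau^2=\frac{\operatorname{Im}m(z)}{\operatorname{Im}m(z)+\operatorname{Im}z}<1. \tag{2}
$$
Hence $|m(z)|\le1$. If $|\operatorname{Im}z|=t\le1$, then $\|M_z\|\le1/t$ and $1-\kappa_z\ge t/2$.

Add to $A$ a Gaussian symmetric matrix with entry variance $1/N$. Consider unit eigenvectors $v$ and $v'$ before and after the addition, with eigenvalues $\lambda$ and $y$. The local average of $N(v^\top v')^2$ is asymptotically the reciprocal of
$$
|\lambda-\omega(y)|^2=\lambda^2-2\lambda\operatorname{Re}\omega(y)+|\omega(y)|^2, \tag{3}
$$
see [12, Thm. 4.3]. Removing row and column means from (3) leaves a rank-one array whose left factor is the centered eigenvalue $\lambda$. This motivates the estimator. The version that we need is proved below.

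## II. Problem statement

Consider two graphs on the same $N$ nodes, with real symmetric GSOs $S^{(1)}$ and $S^{(2)}$. We observe $n$ signals on each and form the sample covariances $\hat C^{(k)}$. A longer sequence of graphs can be treated through its consecutive pairs.

**Problem 1.** *Given $\hat C^{(1)}$ and $\hat C^{(2)}$, estimate both graphs under the assumptions that (AS1) the signals are stationary and (AS2) the second graph is a random modification of the first.*

**(AS1) Stationarity.** Given the graphs, the signals are independent zero-mean Gaussian vectors with covariance $C^{(k)}=h_k(S^{(k)})$. The functions $h_k:\mathbb R\to[0,\infty)$ are unknown. For constants $R,L\ge1$, the functions $f_k=1/(1+h_k)$ satisfy:

- (H1) $|f_k(x)-f_k(y)|\le L\,|(x-\mathrm i)^{-1}-(y-\mathrm i)^{-1}|$ for all real $x,y$. In particular, $f_k$ is $L$-Lipschitz.
- (H2) For every interval $\mathcal J$, the set $f_k^{-1}(\mathcal J)\cap[-5R,5R]$ is covered by at most $L$ intervals of length $L|\mathcal J|^{1/L}$.

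Every nonconstant polynomial $h\ge0$ satisfies both conditions for some $L$. For (H1), the map $x\mapsto(x-\mathrm i)^{-1}$ identifies $\mathbb R\cup\{\infty\}$ with a circle on which $1/(1+h)$ is smooth. For (H2), if $h$ has degree $d$ and leading coefficient $h_d$, then $|h(x)-y|\le\delta$ places $x$ within $(\delta/h_d)^{1/d}$ of a root of $h-y$. No monotonicity is assumed, and the covariances may be singular.

**(AS2) Similarity among graphs.** The GSOs have the form
$$
S^{(1)}=A+E^{(1)},\qquad S^{(2)}=B+E^{(2)},\qquad B=A+Z. \tag{4}
$$
Here $A$ is any deterministic symmetric matrix with $\|A\|\le R$ and $a:=\|A^\circ\|_\tau\ge1/R$. The change $Z$ is symmetric, has zero diagonal, and has independent centered entries above the diagonal. It satisfies
$$
|Z_{ij}|\le b,\qquad \Sigma_{ij}:=\mathbb E Z_{ij}^2\le R/N,\qquad \nu:=\|\Sigma-J/N\|, \tag{5}
$$
where we take $b\ge N^{-1/2}$. The scale of a GSO can be absorbed in its filter. Thus these normalizations allow a change of any fixed size relative to $A$.

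Each residual $E^{(k)}$ is the sum of a symmetric matrix of rank at most $\zeta^2N$ and a symmetric matrix with $\|\cdot\|_\tau\le\zeta$. The residuals may depend on $Z$. They account for a few large eigenvalues, such as the Perron eigenvalue or those of communities, and we do not estimate them.

Since the filters are unknown, the GSOs are determined at best up to a common affine map. We therefore measure the error by
$$
\mathrm{err}=\min_{s=\pm1}\Big\{\|s\hat S^{(1)}-A^\circ/a\|_\tau+\|s\hat S^{(2)}-B^\circ/a\|_\tau\Big\}. \tag{6}
$$
Finally, let $\rho(\ell)$ be the largest fraction of the eigenvalues of $A$ contained in an interval of length $\ell$. Our bounds are useful when $\rho(\ell)$ is small for small $\ell$. This excludes cases such as $A^2=I$, where an even filter produces white signals.

## III. Convex solution and recovery guarantees

Fix a bandwidth $\eta\in(0,1)$. Let $H_k=(I+C^{(k)})^{-1}$ have eigenvalues $\mu_l$ and orthonormal eigenvectors $v_l$. Define
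$$
\mathcal P_kX=\sum_{l,l'}\Big(1-\frac{|\mu_l-\mu_{l'}|}{\eta}\Big)_+(v_l^\top Xv_{l'})\,v_lv_{l'}^\top . \tag{7}
$$
This is a soft projection onto the matrices that commute with $C^{(k)}$. It is a self-adjoint positive semidefinite contraction for $\langle\cdot,\cdot\rangle$, and it fixes every matrix commuting with $H_k$. The Fourier transform of the triangular window gives
$$
\mathcal P_kX=\int_{\mathbb R} e^{\mathrm isH_k/\eta}\,X\,e^{-\mathrm isH_k/\eta}\,\frac{1-\cos s}{\pi s^2}\,ds . \tag{8}
$$
The weight is a probability density, so $\mathcal P_k\mathcal B\subseteq\mathcal B$.

### A. A convex program for the reciprocal overlaps

The overlaps are encoded by the linear functional defined by $\mathcal T(X\otimes Y)=\langle\mathcal P_1X,\mathcal P_2Y\rangle$ for symmetric $X,Y$. Fix a constant $\Lambda\ge64R^2$ and let
$$
\mathcal D=\Big\{\sum_lX_l\otimes Y_l:\ X_l,Y_l\text{ real symmetric},\ \sum_lX_l^2\preceq\Lambda I,\ \sum_lY_l^2\preceq\Lambda I\Big\}.
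$$
All three sums are linear in the positive semidefinite matrix $\sum_l\xi_l\xi_l^\top$, where $\xi_l$ stacks the entries of $X_l$ and $Y_l$. Hence $\mathcal D$ is compact and convex, with a semidefinite description in $O(N^4)$ variables. Since $2X\otimes Y\preceq X^2\otimes I+I\otimes Y^2$, every $D\in\mathcal D$ satisfies $D\preceq\Lambda I$. We solve the convex problem
$$
\hat D=\operatorname*{argmin}_{D\in\mathcal D,\ D\succ0}\ \mathcal T(D)-\frac1{N^2}\log\det D . \tag{9}
$$

Let $\hat D^\circ$ be the image of $\hat D$ under the orthogonal projection $X\otimes Y\mapsto X^\circ\otimes Y^\circ$. Using a singular value decomposition, minimize $\|\hat D^\circ+\sigma\hat X\otimes\hat Y\|_\tau$ over $\sigma\ge0$ and symmetric $\hat X,\hat Y$ with $\|\hat X\|_\tau=\|\hat Y\|_\tau=1$. The estimates are
$$
\hat S^{(1)}=\hat X,\qquad \hat S^{(2)}=\frac{1+\langle\hat X,\mathcal P_2\hat X\rangle}{\langle\hat X,\hat Y\rangle}\,\hat Y-\mathcal P_2\hat X, \tag{10}
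$$
with $\hat S^{(2)}=0$ if the denominator vanishes. Their accuracy is governed by
$$
\varepsilon=\eta+\nu+b\log N+\Gamma\rho(\eta^{1/L}),\qquad \Gamma=\min\{N^2b^4,\ \log N\}. \tag{11}
$$

**Theorem 1.** *Assume (AS1) and (AS2) with $E^{(1)}=E^{(2)}=0$. With probability at least $1-C\varepsilon^c$, the estimates (10) computed from the exact covariances satisfy $\mathrm{err}\le C\varepsilon^c$.*

*Proof:* We will use the noncommutative Grothendieck inequality of Pisier and Haagerup.

**Lemma 1** [18]. *Let $u$ be a real bilinear form on symmetric matrices with $|u|\le\delta$ on $\mathcal B\times\mathcal B$. Then*
$$
\Big|\sum_lu(X_l,Y_l)\Big|\le8\delta\,\Big\|\sum_lX_l^2\Big\|^{1/2}\Big\|\sum_lY_l^2\Big\|^{1/2}.
$$

The result in [18] concerns complex forms and gives the constant $2$ for Hermitian arguments. Symmetrizing the arguments and extending $u$ complex linearly costs a factor of at most $4$.

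We may assume that $\varepsilon$ is smaller than any prescribed constant, since otherwise the theorem is vacuous. Note that $N^{-1/2}\le b\le\varepsilon$.

For $t\in(0,1)$, partition $[-5R,5R]$ into $\lceil10R/t\rceil$ intervals $\mathcal I_j$ of equal length, with midpoints $y_j$. Put $z_j=y_j+\mathrm it$, and let $\mathcal Z$ consist of these points and their conjugates. Write $\omega_j,M_j,\kappa_j$ for the quantities in (1)–(2) at $z_j$. Let $G_z=(B-z)^{-1}$, and let $Q_j$ be the spectral projection of $B$ on $\mathcal I_j$.

Let $(\lambda_l,v_l)$ be the eigenpairs of $A$. Let $\mathcal V$ be the space of symmetric $X$ such that $v_l^\top Xv_{l'}=0$ whenever $|f_1(\lambda_l)-f_1(\lambda_{l'})|\ge\eta$. This space is deterministic, and it contains $I$ and the range of $\mathcal P_1$. Define
$$
F_{z,w}(X)=\tau(M_zXM_wX)+\frac{\tau(M_zXM_w)^2}{1-\tau(M_zM_w)}, \tag{12}
$$
$$
\Xi=\max_{z,w\in\mathcal Z}\ \sup_{X\in\mathcal V\cap\mathcal B}\big|\tau(G_zXG_wX)-F_{z,w}(X)\big|.
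$$

**Claim 1.** *There is an absolute constant $C_0\ge1$ such that $\mathbb E\,\Xi\le Ct^{-C_0}\sqrt\varepsilon$.*

Set $t=\varepsilon^{1/(4C_0)}$, so that $t\ge\eta$, and consider the event
$$
\mathcal G=\{\Xi\le1,\ \ \|Z\|\le4R,\ \ |\langle A,Z\rangle|\le t\}.
$$
By [19, Cor. 3.12 and Rem. 3.13], a matrix satisfying (5) has $\mathbb P(\|Z\|\ge3\sqrt R+x)\le CNe^{-cx^2/b^2}$. Also, $\mathbb E\langle A,Z\rangle^2\le2R^3/N^2$. These bounds, Claim 1, and Markov's inequality give $\mathbb P(\mathcal G)\ge1-C\varepsilon^{1/4}$.

We work on $\mathcal G$, where $\sum_jQ_j=I$. Put
$$
\mathcal KX=\sum_j\tau(X|M_j|^2)\,Q_j,\qquad U=\sum_j(\operatorname{Re}\omega_j)\,Q_j,\qquad \theta=t^{1/(2L)}.
$$

**Claim 2.** *On $\mathcal G$,*
$$
\sup_{X\in\mathcal B}\|\mathcal P_2\mathcal P_1X-\mathcal KX\|_\tau\le C\theta,\qquad \|\mathcal P_2A+B-2U\|_\tau\le C\theta. \tag{13}
$$

Both claims are proved in the appendix. We now show that $\hat D$ is close to the matrix version of (3),
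$$
D_\star=\sum_j|A-\omega_j|^2\otimes Q_j=A^2\otimes I-2A\otimes U+I\otimes\sum_j|\omega_j|^2Q_j .
$$
This matrix is positive definite. We have $|\omega_j|\le7R$. Rescaling the two factors of each of the three terms to have equal norms shows that $D_\star\in\mathcal D$, because $R^2+14R^2+49R^2\le\Lambda$.

Since $D_\star^{-1}=\sum_j|M_j|^2\otimes Q_j$, we have $\tau(D_\star^{-1}(X\otimes Y))=\langle\mathcal KX,Y\rangle$. Lemma 1 and (13) therefore give
$$
\sup_{D\in\mathcal D}\big|\mathcal T(D)-\tau(D_\star^{-1}D)\big|\le C\theta. \tag{14}
$$
For $0\prec D\preceq\Lambda I$, the second derivative of $-\tau(\log D)$ in the direction $\Delta$ is $\tau(D^{-1}\Delta D^{-1}\Delta)\ge\Lambda^{-2}\|\Delta\|_\tau^2$. Using this fact, the optimality of $\hat D$, and (14), in that order,
$$
\begin{aligned}
\frac{\|\hat D-D_\star\|_\tau^2}{2\Lambda^2}
&\le\tau\big(D_\star^{-1}(\hat D-D_\star)\big)-\tau(\log\hat D)+\tau(\log D_\star)\\
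&\le\tau\big(D_\star^{-1}(\hat D-D_\star)\big)-\mathcal T(\hat D-D_\star)\le C\theta .
\end{aligned} \tag{15}
$$

It remains to extract the graphs. Let $V=\mathcal P_2A^\circ+B^\circ$. We have $D_\star^\circ=-2A^\circ\otimes U^\circ$, and $\mathcal P_2$ fixes $I$ and preserves the trace. Hence (13) and (15) yield $\|\hat D^\circ+A^\circ\otimes V\|_\tau\le C\sqrt\theta$. Moreover, $\|V\|_\tau\le6R$ and
$$
\langle A^\circ,V\rangle=a^2+\langle A^\circ,\mathcal P_2A^\circ\rangle+\langle A,Z\rangle\ge R^{-2}-t. \tag{16}
$$
Thus $\|V\|_\tau$ and $\langle A^\circ,V\rangle$ are bounded above and below by positive constants.

By its optimality, $\sigma\hat X\otimes\hat Y$ is within $C\sqrt\theta$ of $A^\circ\otimes V$. Normalizing both tensors gives
$$
\langle\hat X,A^\circ/a\rangle\,\langle\hat Y,V/\|V\|_\tau\rangle\ge1-C\theta .
$$
After a common change of sign, $\hat X$ and $\hat Y$ are therefore within $C\sqrt\theta$ of $A^\circ/a$ and $V/\|V\|_\tau$. By the identity in (16), the fraction in (10) equals $\|V\|_\tau/a+O(\sqrt\theta)$. Consequently, $\hat S^{(2)}$ is within $C\sqrt\theta$ of $(V-\mathcal P_2A^\circ)/a=B^\circ/a$. Since $\theta$ is a fixed power of $\varepsilon$, the proof is complete. ∎

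Theorem 1 places no condition on the eigenvectors or the support of $A$. In (11), the term $\nu$ asks that the change be evenly distributed over the graph, and $b\log N$ asks that it involve many pairs at each node. In the *dense regime* $b=O(N^{-1/2})$, the factor $\Gamma$ is bounded. The last term then vanishes as $\eta\to0$ and $N\to\infty$ whenever the spectral distribution of $A$ converges to a law without atoms. In particular, $\eta$ may decrease arbitrarily slowly, and the covariances need only be known at this coarse resolution.

## IV. Robust recovery and sample complexity

We now allow residuals and replace $H_k$ in (7) by $\hat H_k=(I+\hat C^{(k)})^{-1}$. The resulting maps $\hat{\mathcal P}_k$ replace $\mathcal P_k$ in (9) and (10).

**Theorem 2.** *Assume (AS1) and (AS2), and let $\eta\in(0,1)$ satisfy*
$$
\eta^2\ge\sqrt{N/n}+\zeta .
$$
*With probability at least $1-C\varepsilon^c$, the estimates computed from the sample covariances satisfy $\mathrm{err}\le C\varepsilon^c$.*

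*Proof:* Again assume that $\varepsilon$ is small. Let $\mathcal P_1,\mathcal P_2$ be the maps built from $H_1=f_1(A)$ and $H_2=f_2(B)$, to which Claims 1 and 2 apply.

With probability at least $1-4e^{-N}$, both sample covariances satisfy $(1-\delta)C^{(k)}\preceq\hat C^{(k)}\preceq(1+\delta)C^{(k)}$ with $\delta=C\sqrt{N/n}$ [20, Thm. 4.6.1]. The same inequalities then hold between $I+C^{(k)}$ and $I+\hat C^{(k)}$. Inverting them gives $\|\hat H_k-f_k(S^{(k)})\|\le2\delta$.

For symmetric $S,S'$, expanding in their eigenbases and using (H1) gives
$$
\|f_k(S)-f_k(S')\|_\tau\le L\,\|(S-\mathrm i)^{-1}-(S'-\mathrm i)^{-1}\|_\tau .
$$
By the resolvent identity, the last norm is at most $\|S-S'\|_\tau$, and also at most $2\sqrt{\operatorname{rank}(S-S')/N}$. Removing the two parts of each residual in turn, we obtain $\|\hat H_k-H_k\|_\tau\le2\delta+3L\zeta\le C\eta^2$.

It follows that
$$
\|e^{\mathrm is\hat H_k/\eta}-e^{\mathrm isH_k/\eta}\|_\tau\le\min\{2,\,C|s|\eta\}\le C\sqrt{|s|\eta}.
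$$
The density in (8) has a finite moment of order $1/2$. Hence $\|\hat{\mathcal P}_kX-\mathcal P_kX\|_\tau\le C\sqrt\eta\le C\theta$ for all $X\in\mathcal B$. Since these maps preserve $\mathcal B$ and contract $\|\cdot\|_\tau$, (13) also holds on $\mathcal G$ for $\hat{\mathcal P}_1,\hat{\mathcal P}_2$. The rest of the proof of Theorem 1 uses only $\mathcal G$, (13), and the properties listed after (7). It applies unchanged. ∎

The argument treats each realization of the residuals separately. If their bound holds only with probability $1-o(1)$, the failure probability increases by $o(1)$.

We next compare joint and separate inference on one model. In the *Gaussian model*, $A$ and $Z$ are independent symmetric matrices with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. The GSOs are $S^{(1)}=A$ and $S^{(2)}=A+Z$. The filters $h_1,h_2$ are fixed nonconstant polynomials, strictly positive on $\mathbb R$. For the lower bounds we use the weaker loss $d(\hat S)=\min_{x\in\mathbb R}\|A-x\hat S\|_\tau$, and we allow the estimator to know the filters.

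**Theorem 3.** *In the Gaussian model, the following hold as $N\to\infty$.*

*1) If $n/N\to\infty$, then the joint estimates satisfy $\mathrm{err}\to0$ in probability, for a bandwidth depending only on $n$ and $N$.*

*2) If $n\le\alpha N$ for a fixed $\alpha$, there is $c=c(\alpha,h_1,h_2)>0$ such that every joint estimator has $d(\hat S)>c$ with probability at least $1/2$ for large $N$.*

*3) If $h_1$ is not monotone on $[-2,2]$, there is $c=c(h_1)>0$ with the following property. For any fixed $\gamma\in(0,1)$ and $n\le N^{2-\gamma}$, every estimator that uses only the signals on the first graph has $d(\hat S)>c$ with probability tending to one.*

*Proof:* Constants in this proof may depend on the filters. Let $\varrho$ be the semicircle law on $[-2,2]$.

**Lemma 2** [21, Thms. 2.8 and 2.9]. *Fix $\delta>0$. With probability tending to one, $\|A\|\le3$ and every interval $\mathcal I$ contains $N\varrho(\mathcal I)+O(N^\delta)$ eigenvalues of $A$.*

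For 1), condition on $A$. By Lemma 2 and the law of large numbers, we may take $R=3$ and $\rho(\ell)\le\ell+N^{-1/2}$. Let $T^2=\log\min\{n/N,N\}$, and move the entries of $Z$ that exceed $b=T/\sqrt N$ in absolute value into $E^{(2)}$. The remaining entries are centered, and $\nu\to0$.

We have $\mathbb E\|E^{(2)}\|_\tau^2\le Ce^{-T^2/4}$. Thus $\|E^{(2)}\|_\tau\le\zeta:=e^{-T^2/10}$ with probability tending to one, and the truncation changes (6) by $o(1)$. The choice $\eta=\sqrt{2\zeta}$ satisfies the condition of Theorem 2. Since $\Gamma\le T^4$, it also gives $\varepsilon\to0$.

For 2), let $\mathbb Q$ be the law under which the graphs are distributed as before, but the signals are standard Gaussian and independent of them. The filters are bounded below and the spectral moments of the GSOs are bounded, so
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac n2\sum_{k=1}^2\mathbb E\operatorname{tr}\big(C^{(k)}-I-\log C^{(k)}\big)\le CnN .
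$$
Under $\mathbb Q$, the estimate is independent of $A$. Hence $N^2d(\hat S)^2/2$ stochastically dominates a chi-squared variable with $k_0=\binom N2-1$ degrees of freedom. The Chernoff bound gives $\mathbb Q(d\le c)\le(2c)^{k_0}$ for $c<1/2$ and large $N$. By the data processing inequality,
$$
\mathbb P(d\le c)\le\frac{CnN+\log2}{k_0\log(1/(2c))},
$$
which is at most $1/2$ when $c$ is small.

For 3), we pass to a rotationally invariant model. Let $W$ be $A$ plus an independent diagonal matrix with independent $\mathcal N(0,2/N)$ entries. Put $r=\lceil N^{\gamma/2}\rceil$. Let $\mathcal R$ be the event that $\|W\|\le4$ and every interval $\mathcal I$ contains at least $N\varrho(\mathcal I)-r$ eigenvalues of $W$.

**Claim 3.** *There is $c_1=c_1(h_1)>0$ such that, for large $N$, every estimator based on $n\le N^{2-\gamma}$ signals with covariance $h_1(W)$ satisfies*
$$
\mathbb P\Big(\mathcal R\ \text{ and }\ \min_x\|W-x\hat S\|_\tau\le c_1\Big)\le e^{-c_1rN}.
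$$

The proof is in the appendix. The event $\mathcal E=\{\max_i|W_{ii}|\le N^{-3}\}$ is independent of $A$ and has probability at least $e^{-3N\log N}$ for large $N$. Lemma 2 and Weyl's inequality give $\mathbb P(\mathcal R\mid\mathcal E)\to1$.

On $\mathcal E\cap\{\|A\|\le3\}$, we have $\|h_1(W)-h_1(A)\|_F\le CN^{-5/2}$. By Pinsker's inequality, the two corresponding laws of the signals differ by at most $C\sqrt nN^{-5/2}=o(1)$ in total variation. Therefore, in the Gaussian model,
$$
\mathbb P\big(d(\hat S)\le c_1/2\big)\le e^{3N\log N-c_1rN}+o(1)\to0. \qquad ∎
$$

Parts 1) and 2) show that $n/N\to\infty$ is the exact condition for consistent joint inference in this model, whether or not the filters are known. Part 3) covers a filter as simple as $h_1(x)=1+x^2$. Pooling cannot explain the gap between the two. A second, identical graph with the same filter would only double $n$, and part 3) would still apply.

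## V. Consequences for unweighted graphs

**Dense graphs under rewiring.** Let $\mathsf A_1$ be the adjacency matrix of a deterministic simple graph. Obtain $\mathsf A_2$ by independently deleting each edge with probability $q_-$ and inserting each non-edge with probability $q_+$. Here $q_\pm>0$ are fixed and $q_-+q_+<1$. The covariances are fixed nonconstant nonnegative polynomials of $\mathsf A_k/\sqrt N$.

**Corollary 1.** *Suppose that there are symmetric matrices $P$ of rank $o(N)$, with entries in a fixed compact subinterval of $(0,1)$, such that:*

*1) $\|\mathsf A_1-P\|=O(\sqrt N)$;*

*2) the spectral distribution of $(\mathsf A_1-P)/\sqrt N$ converges to a law without atoms;*

*3) either $q_-=q_+$, or $P=pJ$ for a fixed $p$.*

*Let $n/N\to\infty$, let $\Lambda$ be a large constant, and let $\eta\to0$ slowly enough. Then, with probability tending to one, the signs of the entries of $\hat S^{(1)}$ and $\hat S^{(2)}$ give the two graphs, or their two complements, on all but $o(N^2)$ pairs of nodes.*

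*Proof:* Put $\mu=1-q_--q_+$ and $s^2=N[pq_-(1-q_-)+(1-p)q_+(1-q_+)]$, where $p$ is irrelevant if $q_-=q_+$. Take
$$
S^{(1)}=\frac{\mu\mathsf A_1}s,\quad S^{(2)}=\frac{\mathsf A_2}s,\quad A=\frac{\mu(\mathsf A_1-P)}s,\quad Z=\frac{\mathsf A_2-\mathbb E\mathsf A_2}s .
$$
Since $\mathbb E\mathsf A_2=\mu\mathsf A_1+q_+(J-I)$, we have $B=(\mathsf A_2-\mu P-q_+J+q_+I)/s$. Thus (4) holds with $\zeta\to0$ and $b=1/s$. The variance matrix is
$$
\Sigma=s^{-2}\big[q_-(1-q_-)\mathsf A_1+q_+(1-q_+)(J-I-\mathsf A_1)\big],
$$
so conditions 1) and 3) give $\nu=O(N^{-1/2})$.

The off-diagonal entries of $A$ and $B$ have magnitude at least $c/\sqrt N$, and they are positive exactly on the edges. In particular, $a$ is bounded below. Condition 2) gives $\varepsilon\to0$, so Theorem 2 gives $\mathrm{err}\to0$. Each wrong sign contributes at least $c/N^2$ to $\mathrm{err}^2$. ∎

The estimator does not need to know $P$ or $q_\pm$. By the semicircle law, the corollary applies to Erdős–Rényi graphs of any fixed density.

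**Graphs that cannot be identified separately.** Let $\mathsf F,\mathsf F'$ be the adjacency matrices of independent Erdős–Rényi graphs with $N/2$ nodes and density $1/2$. The adjacency matrices
$$
\begin{pmatrix}\mathsf F&\mathsf F'\\ \mathsf F'&\mathsf F\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\mathsf F'&\mathsf F\\ \mathsf F&\mathsf F'\end{pmatrix}
$$
disagree on about half of all pairs and have the same square. Under an even filter, no number of signals distinguishes them. After subtracting $J/2$, they are orthogonally similar to block diagonal matrices with blocks $\mathsf F+\mathsf F'-J$ and $\pm(\mathsf F-\mathsf F')$. Hence both satisfy Corollary 1 with $P=J/2$, with high probability. Signals on one rewired copy are enough to tell them apart and recover almost all their edges.

## VI. Conclusions

A graph and a random modification of it can be inferred from stationary signals by convex optimization, without sparsity and without knowledge of the filters. In the dense regime $n/N\to\infty$ suffices. For Gaussian weights this is optimal, and it can be almost a factor of $N$ below what separate inference requires.

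Three questions remain. First, we have not optimized the exponents in our error bounds, and Corollary 1 gives almost exact rather than exact recovery. Second, (9) has polynomial size but is too large for big networks, and we have not tested it numerically. Third, our model observes signals on the parent graph. For two noisy copies of an unobserved parent, the reciprocal overlaps are in general no longer of the form (3), and a different inversion is needed.

## Appendix: Proofs of Claims 1, 2, and 3

We use three concentration inequalities, whose constants are absolute.

**Lemma 3** [22]. *Let $\xi$ have independent coordinates in $[-b,b]$, and let $g$ be convex and $\ell$-Lipschitz on the cube. Then $\mathbb P(|g(\xi)-\mathbb Eg(\xi)|\ge x)\le Ce^{-cx^2/(\ell b)^2}$.*

**Lemma 4** [23, Thm. 4.2]. *Let $\Psi$ be a bounded Hermitian matrix function of independent variables. Let $\Psi^e$ be its value after resampling variable $e$, and let $\Upsilon=\frac12\sum_e\mathbb E'(\Psi-\Psi^e)^2$, where $\mathbb E'$ averages over the resampling. For every integer $p\ge1$,*
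$$
\big(\mathbb E\operatorname{tr}(\Psi-\mathbb E\Psi)^{2p}\big)^{1/(2p)}\le\sqrt{2(2p-1)}\,\big(\mathbb E\operatorname{tr}\Upsilon^p\big)^{1/(2p)}.
$$

**Lemma 5** [24, Thm. 5.17]. *Let $g$ be a function of independent Haar matrices in $SO(k)$, $k\ge3$, that is $\ell$-Lipschitz for the Euclidean norm of all their entries. Then $\mathbb P(|g-\mathbb Eg|\ge x)\le2e^{-ckx^2/\ell^2}$.*

### A. Proof of Claim 1

There are $O(t^{-2})$ pairs $(z,w)$, so it suffices to treat one. Put $\psi_X=\tau(G_zXG_wX)$. By (H2), for each $l$ at most $\beta N$ indices $l'$ satisfy $|f_1(\lambda_l)-f_1(\lambda_{l'})|<\eta$, where $\beta=C\rho(\eta^{1/L})$. In particular, $\dim\mathcal V\le\beta N^2$.

We first compute $\mathbb E\psi_X$. We then give two bounds on
$$
\Xi_0=\sup_{X\in\mathcal V\cap\mathcal B}|\psi_X-\mathbb E\psi_X|,
$$
one for each term in the definition of $\Gamma$.

**The mean.** Write $\approx$ for equality up to $C(b+\nu)$ times an absolute power of $1/t$. Let $X\in\mathcal B$ and the complex matrix $Y$ be deterministic, with $\|Y\|\le1$. The errors below scale linearly with $\|Y\|$.

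Let $\Phi$ be $G_zY$ or $G_zXG_wY$. Its derivative in $Z_{ij}$ is a sum, over its resolvent factors, of terms $-\Phi_1(e_ie_j^\top+e_je_i^\top)\Phi_2$. Here $\Phi_1$ is the product up to and including that factor, and $\Phi_2$ is the product from that factor on. For centered $\xi$ with $|\xi|\le b$, Taylor's formula gives
$$
|\mathbb E[\xi g(\xi)]-\mathbb E\xi^2\,\mathbb Eg'(\xi)|\le2b\,\mathbb E\xi^2\sup|g''|.
$$
Applying this to each entry,
$$
\mathbb E\tau(Z\Phi)\approx-\sum_{(\Phi_1,\Phi_2)}\frac1N\sum_{i,j}\Sigma_{ij}\,\mathbb E\big[(\Phi_1)_{jj}(\Phi_2)_{ii}+(\Phi_1)_{ji}(\Phi_2)_{ji}\big].
$$
By (5), the second product contributes at most $R\|\Phi_1\|\|\Phi_2\|/N$. The first contributes $\tau(\Phi_1)\tau(\Phi_2)$, with error at most $\nu\|\Phi_1\|\|\Phi_2\|$.

Changing one entry of $Z$ by $x$ changes either normalized trace by at most $Ct^{-3}|x|/N$. The scalar Efron–Stein inequality thus bounds their variances by $Ct^{-6}/N$. Hence
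$$
\mathbb E\tau(Z\Phi)\approx-\sum_{(\Phi_1,\Phi_2)}\mathbb E\tau(\Phi_1)\,\mathbb E\tau(\Phi_2). \tag{17}
$$

Let $\tilde m=\mathbb E\tau(G_z)$ and $\tilde M=(A-z-\tilde m)^{-1}$, so that $\|\tilde M\|\le1/t$. From $(A+Z-z)G_z=I$ and (17), we get $\mathbb E\tau((A-z-\tilde m)G_zY)\approx\tau(Y)$. Replacing $Y$ by $Y\tilde M$ gives $\mathbb E\tau(G_zY)\approx\tau(\tilde MY)$. In particular, $\delta:=\tilde m-\tau(\tilde M)\approx0$.

If $|\delta|\le t/2$, then $\tau(\tilde M)$ solves (1) at $z+\delta$. It therefore equals $m(z+\delta)$, which is within $2|\delta|/t^2$ of $m(z)$. If $|\delta|>t/2$, then $|\tilde m-m(z)|\le2/t\le4|\delta|/t^2$. In both cases $\tilde m\approx m(z)$, and so $\mathbb E\tau(G_zY)\approx\tau(M_zY)$.

Now let $\varphi(Y)=\mathbb E\tau(G_zXG_wY)$. Applying (17) to the identity $(A+Z-z)G_zXG_wY=XG_wY$ gives
$$
\varphi\big(Y(A-\omega(z))\big)\approx\tau(XM_wY)+\varphi(I)\,\tau(M_wY).
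$$
Replacing $Y$ by $YM_z$,
$$
\varphi(Y)\approx\tau(M_zXM_wY)+\varphi(I)\,\tau(M_zM_wY).
$$
We have $|1-\tau(M_zM_w)|\ge1-\sqrt{\kappa_z\kappa_w}\ge t/2$, so the choice $Y=I$ determines $\varphi(I)$. Since $M_z$ and $M_w$ commute, the choice $Y=X$ then yields
$$
\mathbb E\psi_X\approx F_{z,w}(X)\qquad\text{uniformly in }X\in\mathcal B. \tag{18}
$$

**First fluctuation bound.** Let $g(Z)$ be the real or imaginary part of $\psi_X$. In a symmetric direction $\Delta$, its first derivative is bounded by $2t^{-3}\|\Delta\|_\tau$ and its second derivative by $6t^{-4}\|\Delta\|_\tau^2$. Thus $g$ is the difference of the convex functions $g+3t^{-4}\|Z\|_\tau^2$ and $3t^{-4}\|Z\|_\tau^2$.

On the cube $|Z_{ij}|\le b$ we have $\|Z\|_F\le Nb$, so both functions are $Ct^{-4}b$-Lipschitz in the entries. Lemma 3 gives
$$
\mathbb P(|\psi_X-\mathbb E\psi_X|\ge x)\le Ce^{-cx^2t^8/b^4}.
$$
The set $\mathcal V\cap\mathcal B$ has a $\frac18$-net in spectral norm with at most $17^{\beta N^2}$ points. The map $X\mapsto\psi_X-\mathbb E\psi_X$ is a quadratic form, and its polarization is bounded by $2\Xi_0$ on this set. Moving $X$ to the nearest net point thus changes its value by at most $\Xi_0/2$. Hence $\Xi_0$ is at most twice the maximum over the net, and
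$$
\mathbb E\,\Xi_0\le Ct^{-4}\sqrt{N^2b^4\beta}. \tag{19}
$$

**Second fluctuation bound.** Let $\Pi_l$ project onto the span of the $v_{l'}$ with $|f_1(\lambda_l)-f_1(\lambda_{l'})|<\eta$. Its rank is at most $\beta N$. Put
$$
\Pi=\sum_l\Pi_l\otimes v_lv_l^\top=\sum_lv_lv_l^\top\otimes\Pi_l,\qquad \Psi=\Pi(G_z\otimes G_w)\Pi .
$$
For $X\in\mathcal V$ we have $\psi_X=N^{-1}\operatorname{vec}(X)^\top\Psi\operatorname{vec}(X)$. Therefore $\Xi_0\le\|\Psi-\mathbb E\Psi\|$.

Resampling the entry $e=\{i,j\}$ adds $\Delta_e=x_e(e_ie_j^\top+e_je_i^\top)$ to $B$. Here $|x_e|\le2b$ and $\mathbb E'x_e^2=\xi_{ij}:=Z_{ij}^2+\Sigma_{ij}\le2b^2$. Marking the new resolvents by primes,
$$
\Psi^e-\Psi=-\Pi\big[(G_z'\otimes G_w')(\Delta_eG_z\otimes I)+(G_z\otimes G_w')(I\otimes\Delta_eG_w)\big]\Pi . \tag{20}
$$
Define
$$
\Theta_0=\max_i\sum_j\xi_{ij},\qquad \Theta=\max_{i,\ l,\ z'\in\{z,w\}}\ \sum_j\xi_{ij}\|\Pi_lG_{z'}e_j\|^2 .
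$$

Apply (20) to a unit vector $u$. Removing the primes changes the left factors by at most $Cbt^{-3}$ in norm. Since $\sum_e\mathbb E'\Delta_e^2\preceq\Theta_0I$, the resulting errors have total mean square at most $Cb^2t^{-8}\Theta_0$.

For the first term without primes, write $(G_z\otimes G_w)\Pi u=\sum_ie_i\otimes g_i$, where $\sum_i\|g_i\|^2\le t^{-4}$. That term equals $-x_e\Pi(G_ze_j\otimes g_i+G_ze_i\otimes g_j)$. Its total mean square is at most
$$
2\sum_{i,j}\xi_{ij}\|\Pi(G_ze_j\otimes g_i)\|^2=2\sum_{i,l}|v_l^\top g_i|^2\sum_j\xi_{ij}\|\Pi_lG_ze_j\|^2\le2t^{-4}\Theta .
$$
The second term is symmetric. The adjoint $\Psi^*$ has the same form with $\bar z,\bar w$, which leaves $\Theta$ unchanged. Hence the matrix $\Upsilon$ of Lemma 4, formed for the Hermitian dilation of $\Psi$, satisfies
$$
\|\Upsilon\|\le Ct^{-4}\Theta+Cb^2t^{-8}\Theta_0 .
$$

To bound $\Theta$, let $G^{(i)}$ be the resolvent at $z'$ with row and column $i$ of $Z$ set to zero. The matrix $G_{z'}-G^{(i)}$ has rank at most $2$ and norm at most $2/t$. Thus
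$$
\sum_j\xi_{ij}\|\Pi_lG_{z'}e_j\|^2\le2\sum_j\xi_{ij}\|\Pi_lG^{(i)}e_j\|^2+32b^2t^{-2}.
$$
Given $G^{(i)}$, the sum on the right has independent terms in $[0,2b^2t^{-2}]$. Its mean is at most $(2R/N)\|\Pi_lG^{(i)}\|_F^2\le2R\beta t^{-2}$. By the Chernoff bound, its $L^p$ norm is at most $Ct^{-2}(\beta+pb^2)$.

Take $p=\lceil\log N\rceil$, so that a maximum over $2N^2$ variables costs a constant factor in $L^p$. Then $\|\Theta\|_{L^p}\le Ct^{-2}(\beta+b^2\log N)$. Likewise, $\|\Theta_0\|_{L^p}\le C(1+b^2\log N)\le C$. Lemma 4, in dimension $2N^2$, now gives
$$
\mathbb E\,\Xi_0\le Ct^{-4}\sqrt{\beta\log N+b^2\log^2N}. \tag{21}
$$
The smaller of (19) and (21) is at most $Ct^{-4}\sqrt\varepsilon$. Together with (18), this proves the claim. ∎

### B. Proof of Claim 2

We have $Q_j\preceq2t^2|G_{z_j}|^2=2t\operatorname{Im}G_{z_j}$ and $F_{z_j,\bar z_j}(I)=\kappa_j/(1-\kappa_j)$. Since $\Xi\le1$, it follows that $\tau(Q_j)\le2t^2/(1-\kappa_j)$. Summing over the $O(1/t)$ intervals,
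$$
\sum_j(1-\kappa_j)^2\,\tau(Q_j)\le Ct. \tag{22}
$$

The map $\mathcal P_1$ fixes each $|M_j|^2$, so $\mathcal K\mathcal P_1=\mathcal K$. For the first bound in (13), it therefore suffices to estimate $\mathcal P_2X-\mathcal KX$ for $X\in\mathcal V\cap\mathcal B$. Put
$$
g_j=\tau(X|M_j|^2)/\kappa_j\in[-1,1],\qquad X_j=X-g_jI,\qquad \tilde X=X-\sum_jg_jQ_j .
$$
Then $X_j/2\in\mathcal V\cap\mathcal B$.

Let $z\in\{z_j,\bar z_j\}$ and $w\in\mathcal Z$. By construction, $\tau(M_zX_jM_z^*)=0$. Using (2),
$$
|\tau(M_zX_jM_w)|^2=|\tau(M_zX_j(M_w-M_z^*))|^2\le4\|M_w-M_z^*\|_\tau^2,
$$
and
$$
\|M_w-M_z^*\|_\tau^2=\kappa_w+\kappa_z-2\operatorname{Re}\tau(M_zM_w)\le2\,|1-\tau(M_zM_w)| .
$$
Thus the second term of $F_{z,w}(X_j)$ has modulus at most $8$, however small its denominator is. The first term has modulus at most $4$. Since $\Xi\le1$, we obtain $|\tau(G_zX_jG_wX_j)|\le16$. As $Q_j\tilde X=Q_jX_j$, for all $j,j'$ we have
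$$
\|Q_j\tilde XQ_{j'}\|_\tau^2=\tau(Q_jX_jQ_{j'}X_j)\le4t^2\,\tau\big(\operatorname{Im}G_{z_j}\,X_j\operatorname{Im}G_{z_{j'}}\,X_j\big)\le64t^2. \tag{23}
$$

In an eigenbasis of $B$, the map $\mathcal P_2$ multiplies entries by numbers in $[0,1]$. Since $\eta\le t$, it annihilates the block $(j,j')$ unless $\mathcal I_{j'}$ contains a point $y$ with $|f_2(y)-f_2(y_j)|\le(L+1)t$. By (H2), at most $Ct^{1/L-1}$ indices $j'$ qualify for each $j$. Summing (23) over the surviving blocks gives $\|\mathcal P_2\tilde X\|_\tau^2\le Ct^{1/L}$. Since $\mathcal P_2Q_j=Q_j$,
$$
\mathcal P_2X-\mathcal KX=\mathcal P_2\tilde X+\sum_j(1-\kappa_j)g_jQ_j .
$$
With (22), this proves the first bound in (13).

For the second bound, put $u_j=\operatorname{Re}\omega_j$. The real part of (1) reads $u_j-y_j=\tau(A|M_j|^2)-\kappa_ju_j$. Therefore
$$
\mathcal KA=2U-\sum_jy_jQ_j-\sum_j(1-\kappa_j)u_jQ_j .
$$
The first sum is within $t$ of $B$, and by (22) the second has $\|\cdot\|_\tau$ norm at most $C\sqrt t$. Finally, $\mathcal P_1A=A$, so the first bound applied to $A/R$ gives $\|\mathcal P_2A-\mathcal KA\|_\tau\le C\theta$. ∎

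### C. Proof of Claim 3

Constants here depend only on $h=h_1$. Since $h$ is not monotone on $[-2,2]$, it has a strict local extremum in $(-2,2)$. Hence there are compact intervals $\mathcal I_-,\mathcal I_+\subset(-2,2)$, at distance $\delta>0$ from each other, that $h$ maps monotonically onto the same nondegenerate interval $\mathcal J$.

Partition $\mathcal J$ into $p=\lfloor c_2N/r\rfloor$ equal pieces. If $c_2$ is small, the preimage of each piece in each of $\mathcal I_\pm$ has semicircle mass at least $2r/N$. On $\mathcal R$, it contains at least $r$ eigenvalues of $W$. For piece $s$, select $r$ eigenvalues on each side and place them in a diagonal matrix $\Omega_s$ of size $2r$. Let $\Omega_0$ contain the remaining eigenvalues.

The law of $W$ is orthogonally invariant. Given its spectrum, we may therefore write
$$
W=O_0\operatorname{blockdiag}\big(O_1\Omega_1O_1^\top,\dots,O_p\Omega_pO_p^\top,\ \Omega_0\big)O_0^\top,
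$$
where $O_0$ is Haar in $O(N)$, the other $O_s$ are Haar in $SO(2r)$, and all are independent. Condition on $O_0$ and on a spectrum in $\mathcal R$.

Let $\bar C$ be obtained from $h(W)$ by replacing, in each block $s\ge1$, all eigenvalues by the largest one. It does not depend on $O_1,\dots,O_p$. Let $\mathbb Q$ be the law under which these matrices are Haar and the signals have covariance $\bar C$.

The matrices $h(W)$ and $\bar C$ commute, and the ratios $\chi_l$ of their eigenvalues lie in $[1-Cr/N,1]$. A Gaussian integral gives
$$
\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\prod_l\big(1-(1-\chi_l)^2\big)^{-n/2}\le e^{Cnr^2/N}\le e^{CN}. \tag{24}
$$

Fix any matrix $S$. Pairing the eigenvalues from $\mathcal I_-$ with those from $\mathcal I_+$ in each block,
$$
\mathbb E\|W-S\|_F^2\ge\mathbb E\|W-\mathbb EW\|_F^2=\sum_{s=1}^p\|\Omega_s^\circ\|_F^2\ge\frac{pr\delta^2}2\ge c_3^2N .
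$$
The function $\|W-S\|_F$ is $4$-Lipschitz in $(O_1,\dots,O_p)$. By Lemma 5 its variance is bounded, so its mean is at least $\frac34c_3\sqrt N$ for large $N$. A second use of Lemma 5 gives
$$
\mathbb Q\big(\|W-S\|_\tau\le c_3/2\big)\le2e^{-crN}. \tag{25}
$$

Under $\mathbb Q$, the estimate $\hat S$ is independent of $W$. We may assume $\|\hat S\|_\tau=1$, and then the best multiple $x\hat S$ has $|x|\le4$. Apply (25) to $S=x\hat S$, for $x$ in a grid of mesh $c_3/4$ in $[-4,4]$. This yields
$$
\mathbb Q\Big(\min_x\|W-x\hat S\|_\tau\le c_3/4\Big)\le Ce^{-crN}.
$$
By (24) and the Cauchy–Schwarz inequality, the same event has $\mathbb P$-probability at most $Ce^{CN-crN/2}$. Since $r\to\infty$, averaging over $O_0$ and the spectrum proves the claim for a small enough $c_1$. ∎
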